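# LIKELIHOODS FOR $C_p$ AND GCV IN OBLIQUE FRAMES

Claude

*Autonomous unpublished manuscript*

Efron (2001) proved that $C_p$ is a maximum likelihood criterion when the noise variance is known and one orthogonal matrix diagonalizes all the candidate smoothers. We extend his theorem to smoothers whose differences are diagonal in a fixed pair of bases, not necessarily orthogonal, subject to two positivity conditions. The smoothers need not commute, the errors may be correlated, and the loss may be a general quadratic form. With white noise and squared error loss, the result covers every full-rank least squares fit with quadratic penalties in which one smoothing parameter varies and the rest are held fixed. The density is explicit. When the residual matrices themselves are diagonal in the two bases, the variance may be unknown, and the joint maximum likelihood estimate is exactly generalized cross-validation (GCV). In that case, for splinelike eigenvalues and known variance, we also obtain the statistical curvature in closed form. Three converse theorems limit further extension. For example, in full-rank generalized ridge regression with white noise, squared error loss and all ridge constants free, $C_p$ is the likelihood criterion of a family with full support if and only if the predictors are orthogonal.

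*Key words and phrases.* $C_p$, generalized cross-validation, curved exponential families, inverse Gaussian distribution, statistical curvature.

## 1. Introduction.

Every smoothing method leaves its user with a constant to choose. One school chooses it by likelihood. Another minimizes an estimate of prediction error, such as $C_p$ [Mallows (1973)] or GCV [Craven and Wahba (1979)]. Theorem 1 of Efron (2001) showed that the division is less sharp than it looks: for smoothing splines, minimizing $C_p$ is maximum likelihood estimation in a curved exponential family.

Efron's construction rotates the data so that every smoother becomes diagonal, and then gives the rotated coordinates independent distributions. It therefore needs a fixed orthogonal frame, an assumption his Remark E calls essential. It also takes the noise variance as known. We ask here how much of this is really needed.

A small example shows both sides of the answer. Take ridge regression on two predictors that are neither parallel nor orthogonal, with separate ridge constants $1/\theta_1$ and $1/\theta_2$, white noise and squared error loss. These smoothers do not commute, so the 2001 theorem does not apply. If $(\theta_1,\theta_2)$ is confined to any line, we will find an almost everywhere positive density for which both $C_p$ and GCV are exact likelihood criteria. If $\theta_1$ and $\theta_2$ are both free, no family with full support has $C_p$ as its likelihood criterion.

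The main result is Theorem 1. It replaces the orthogonal frame by an oblique one, allows a fixed nondiagonal offset, and requires only the positivity conditions (2.5) and (2.6). Without the offset it also removes the assumption of known variance. The coordinates are no longer independent, but an orthogonality identity makes exact calculation possible. Theorem 2 uses it to extend Efron's curvature formula for $C_p$. Theorems 3–5 go in the other direction, showing for convex families and variance component families, under the conditions stated there, that a likelihood forces the smoothers to share fixed directions.

The closest earlier work is Kou and Efron (2002), which enlarged the class of criteria, and Kou (2003a, 2004), which studied their efficiencies and curvatures in large samples. Kou (2003b) showed that $C_p$ has no empirical Bayes interpretation of the kind enjoyed by generalized maximum likelihood (GML). All of this work keeps the orthogonal frame. Two results from other subjects are also close. When there is no offset, the fact that our density integrates to one is equivalent to a theorem of Pillai and Meng (2016), conjectured by Drton and Xiao (2016). Our Lemma 1 belongs to the family of Jacobian identities due to Boole (1857) and Aomoto and Forrester (2000).

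Section 2 defines oblique frames and gives examples. Section 3 proves the orthogonality identity, and Sections 4 and 5 apply it to the likelihood and its curvature. Sections 6 and 7 contain the converses. Section 8 holds two deferred proofs, some remarks and a summary.

## 2. Smoothers with an oblique frame.

The data vector $y\in\mathbb R^n$ has mean $f$ and covariance $\sigma^2\Gamma$. We estimate $f$ by $A_\lambda y$ and measure error by $\|x\|_M^2=x'Mx$. Both $\Gamma$ and $M$ are known and positive definite, and $\lambda$ ranges over an arbitrary index set. Put

$$B_\lambda=I-A_\lambda,\qquad \tau(B)=\operatorname{tr}(MB\Gamma),\qquad t=1/\sigma^2 .$$

The two criteria are

$$C_\lambda(y)=\|B_\lambda y\|_M^2-2\sigma^2\tau(B_\lambda),\qquad \mathrm{GCV}_\lambda(y)=\frac{\|B_\lambda y\|_M^2}{\tau(B_\lambda)^2}. \tag{2.1}$$

Here $C_\lambda+\sigma^2\operatorname{tr}(M\Gamma)$ is unbiased for $E\|A_\lambda y-f\|_M^2$. The familiar versions have $M=\Gamma=I$. Whenever GCV is discussed we assume $\tau(B_\lambda)>0$.

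We say that *$C_p$ is a likelihood*, at a given $\sigma$, if there are a constant $c>0$ and a Borel measure $H$, the carrier, such that

$$e^{-ct^2C_\lambda(y)}H(dy)=\exp\{-c[t^2\|B_\lambda y\|_M^2-2t\,\tau(B_\lambda)]\}\,H(dy) \tag{2.2}$$

is a probability distribution for every $\lambda$. This is a curved exponential family with sufficient statistic $yy'$, and its maximum likelihood estimate (MLE) is the $C_p$ choice of $\lambda$.

We say that *GCV is a likelihood* if a single pair $(c,H)$ works for every $\sigma>0$. To see the reason for the name, maximize the exponent of (2.2) over $t$. If $B_\lambda y\ne0$, the maximum is $c/\mathrm{GCV}_\lambda(y)$, attained at

$$\hat\sigma_\lambda^2=\|B_\lambda y\|_M^2/\tau(B_\lambda). \tag{2.3}$$

So the joint MLE of $(\lambda,\sigma^2)$ selects $\lambda$ by GCV. The same variance estimate appears in Efron's (4.22), where it comes from differentiating the GCV criterion.

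The difficulty is whether a carrier exists. We will construct one for families of the form

$$B_\lambda=B_*+VD_\lambda W,\qquad D_\lambda=\operatorname{diag}(b_{\lambda1},\dots,b_{\lambda m}), \tag{2.4}$$

where $V$ is $n\times m$, $W$ is $m\times n$, both have rank $m$, and only $D_\lambda$ depends on $\lambda$. Write $\Omega=V'MV$. The frame (2.4) is *regular* if

$$\omega_i=(W\Gamma MV)_{ii}>0,\qquad i=1,\dots,m, \tag{2.5}$$

and if, for some fixed $n\times m$ matrix $R$ with $WR=I$,

$$N_\lambda=V'MB_\lambda R\quad\text{has all principal minors positive, for every }\lambda. \tag{2.6}$$

Notice that $\tau(B_\lambda)=\tau(B_*)+\sum\omega_ib_{\lambda i}$. The frame is *pure* if $B_*=0$. Then $N_\lambda=\Omega D_\lambda$, and (2.6) says only that every $b_{\lambda i}$ is positive.

Efron's setting is the pure frame with $M=\Gamma=I$, $W=V'$ and $V'V=I$, the unpenalized directions being omitted from $V$. Here are three larger classes.

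**Example 1** (*weights, correlation and other losses*). Let $A_\lambda=(P+\lambda K)^{-1}P$ for $\lambda>0$, with a positive definite weight matrix $P$ and a nonzero positive semidefinite penalty $K$. Choose a basis with $v_i'Pv_j=\delta_{ij}$ and $v_i'Kv_j=k_i\delta_{ij}$, and let $V$ have the columns $v_i$ with $k_i>0$. This gives a pure frame with

$$W=V'P,\qquad b_{\lambda i}=\frac{\lambda k_i}{1+\lambda k_i},\qquad \omega_i=v_i'P\Gamma Mv_i. \tag{2.7}$$

It is regular whenever two of the three matrices $P,\Gamma^{-1},M$ agree, whatever the third may be. An efficiently weighted spline is thus covered under every loss $M$.

**Example 2** (*variance components along a line*). Let $\Gamma=I$, let $K_1,\dots,K_d$ be positive semidefinite, and put

$$B_\theta=[I+K(\theta)]^{-1},\qquad K(\theta)=\sum\theta_jK_j,\qquad \theta\in(0,\infty)^d. \tag{2.8}$$

Generalized ridge regression on predictors $x_1,\dots,x_d$ is the case $K_j=x_jx_j'$. Restrict $\theta$ to the points $\theta^0+\lambda\theta^1$ that lie in $(0,\infty)^d$, where $\theta^0\in(0,\infty)^d$. Choose a square matrix $V$ with $V'[I+K(\theta^0)]V=I$ and $V'K(\theta^1)V=\operatorname{diag}(\kappa_i)$. Then

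$$B_\theta=V\operatorname{diag}\{1/(1+\lambda\kappa_i)\}V'.$$

This is a pure frame with $\omega_i=\Omega_{ii}>0$, so it is regular for every $M$. Its members generally do not commute.

**Example 3** (*several penalties, one of them free*). Let $M=\Gamma=I$ and

$$A_\lambda=X(X'X+Q_0+\lambda Q_1)^{-1}X',\qquad\lambda>0, \tag{2.9}$$

where $X$ has full column rank, $Q_0$ and $Q_1$ are positive semidefinite, and $Q_1\neq0$. No relation between $Q_0$ and $Q_1$ is assumed. Remark A shows that (2.9) always has a regular frame, using an offset $B_*$.

## 3. An orthogonality identity.

For $S\subset\{1,\dots,m\}$ write $z^S=\prod_{i\in S}z_i$, and let $N_S$ be the principal submatrix of $N$ indexed by $S$. Empty products and determinants equal 1. Given positive numbers $\omega_i$, define

$$\psi(z)=(\omega_1/z_1,\dots,\omega_m/z_m)',\qquad \Phi(z)=Nz-\psi(z) \tag{3.1}$$

for vectors $z$ with no zero coordinate. The Jacobian determinant of $\Phi$ is $J(z)=\det[N+\operatorname{diag}(\omega_i/z_i^2)]$. Put

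$$p(z)=\frac1{J(z)}\prod_{i=1}^m\frac{\omega_i}{z_i^2}.$$

**LEMMA 1.** *Suppose that all principal minors of the $m\times m$ matrix $N$ are positive; $N$ need not be symmetric. Then $\Phi$ maps each of the $2^m$ open orthants diffeomorphically onto $\mathbb R^m$. For every $x\in\mathbb R^m$ and all subsets $S,T$,*

$$\sum_{z:\,\Phi(z)=x}p(z)\,z^Sz^T=\begin{cases}\omega^S/\det N_S,&S=T,\\0,&S\ne T.\end{cases} \tag{3.2}$$

*In particular, the $2^m$ weights $p(z)$ add to one.*

**PROOF.** For any $z$ and $\tilde z$ with no zero coordinate,

$$\Phi(z)-\Phi(\tilde z)=\Big[N+\operatorname{diag}\Big(\frac{\omega_i}{z_i\tilde z_i}\Big)\Big](z-\tilde z). \tag{3.3}$$

Expansion in principal minors shows that the bracketed matrix has determinant

$$k(z,\tilde z)\prod_i\frac{\omega_i}{z_i\tilde z_i},\qquad\text{where}\quad k(z,\tilde z)=\sum_S\frac{\det N_S}{\omega^S}\,z^S\tilde z^S. \tag{3.4}$$

The determinant is positive when $z$ and $\tilde z$ lie in the same orthant. So on each orthant $\Phi$ is one-to-one, $J>0$, and the image is open.

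The image is also closed. Suppose $\Phi(z)\to x$ along a sequence in one orthant. Every term satisfies

$$z_i(Nz)_i=\omega_i+z_i\Phi_i(z),\qquad i=1,\dots,m. \tag{3.5}$$

If the sequence were unbounded, division by $\|z\|^2$ along a subsequence would give a unit vector $u$ with $u_i(Nu)_i=0$ for all $i$. Then $N_Su_S=0$ for $S$ the support of $u$, which is impossible. The sequence therefore has a limit point. By (3.5) this point has no zero coordinate, so it lies in the orthant and is mapped to $x$. The image is thus all of $\mathbb R^m$.

Now fix $x$. It has exactly $2^m$ preimages. For two different preimages, the matrix in (3.3) is singular, so $k(z,\tilde z)=0$. Also $k(z,z)=1/p(z)$. Form the $2^m\times2^m$ matrix with entries

$$\big[p(z)\det N_S/\omega^S\big]^{1/2}z^S,$$

its rows indexed by preimages and its columns by subsets. We have just shown that its rows are orthonormal. Since it is square, its columns are orthonormal too, and that is (3.2). □

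As an illustration take $m=2$, $\omega=(1,1)$, $x=0$, and let $N$ be a correlation matrix with correlation $\rho$. The roots $\pm(1,1)/\sqrt{1+\rho}$ each have weight $(1+\rho)/4$, and the roots $\pm(1,-1)/\sqrt{1-\rho}$ each have weight $(1-\rho)/4$. The weighted means of $z_1^2$, $z_1z_2$ and $z_1^2z_2^2$ are $1$, $0$ and $1/(1-\rho^2)$, as (3.2) requires.

## 4. The $C_p$ and GCV family.

In a regular frame, use the linear coordinates

$$z=Wy\in\mathbb R^m,\qquad y_0=y-Rz\in\ker W.$$

Let $g$ be any positive probability density on $\ker W$; if $m=n$, omit $y_0$ and $g$. For $c>0$ define

$$\xi_\lambda=tV'MB_\lambda y-\psi(z) \tag{4.1}$$

and

$$d_\lambda(y)=\frac{(c/\pi)^{m/2}}{(\det\Omega)^{1/2}}\exp\{-c\,\xi_\lambda'\Omega^{-1}\xi_\lambda\}\;g(y_0)\prod_{i=1}^m\frac{\omega_i}{z_i^2}. \tag{4.2}$$

We ignore the null set on which some $z_i$ is zero.

**THEOREM 1.** *Suppose that the smoothers have a regular frame (2.4)–(2.6), and let $c>0$ and $\sigma>0$.*

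(a) *Each $d_\lambda$ is a probability density with respect to $dz\,dy_0$, and*

$$d_\lambda(y)=e^{-ct^2C_\lambda(y)}h(y),$$

*where $h>0$ does not depend on $\lambda$. Hence $C_p$ is a likelihood, and the MLE of $\lambda$ is the $C_p$ estimate.*

(b) *If the frame is pure, $h$ does not depend on $\sigma$ either. Hence GCV is a likelihood, and the joint MLE consists of the GCV estimate of $\lambda$ and the variance estimate (2.3).*

(c) *Under $d_\lambda$, the vector $\xi_\lambda$ is exactly $N(0,\Omega/2c)$ and is independent of $y_0$. Moreover,*

$$E\{z^Sz^T\mid\xi_\lambda,y_0\}=\begin{cases}\omega^S/\det(tN_\lambda)_S,&S=T,\\0,&S\ne T.\end{cases} \tag{4.3}$$

**PROOF.** Since $Wy_0=0$,

$$\xi_\lambda=tN_\lambda z-\psi(z)+tV'MB_*y_0 .$$

For fixed $y_0$ this is a translate of the map $\Phi$ with $N=tN_\lambda$. Change variables from $z$ to $\xi_\lambda$ in each orthant. The measure $\prod(\omega_i/z_i^2)\,dz$ becomes $p(z)\,d\xi_\lambda$, and by Lemma 1 the weights add to one over the orthants. What remains of (4.2) is the $N(0,\Omega/2c)$ density times $g(y_0)$. So $d_\lambda$ integrates to one, and $\xi_\lambda$ has the stated law. Given $\xi_\lambda$ and $y_0$, the vector $z$ takes its $2^m$ possible values with probabilities $p(z)$, so (4.3) is (3.2).

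It remains to factor the density. Let $\Pi=V\Omega^{-1}V'M$, the $M$-orthogonal projection onto the columns of $V$. Put

$$x_*=\Omega^{-1}V'MB_*y,\qquad x_\lambda=\Omega^{-1}V'MB_\lambda y=x_*+D_\lambda z,$$

so that $\xi_\lambda=t\Omega x_\lambda-\psi$. Because $(I-\Pi)V=0$ and $\psi_iz_i=\omega_i$,

$$x_\lambda'\Omega x_\lambda=\|\Pi B_\lambda y\|_M^2=\|B_\lambda y\|_M^2-\|(I-\Pi)B_*y\|_M^2,$$

$$\psi'x_\lambda=\psi'x_*+\tau(B_\lambda)-\tau(B_*).$$

Therefore

$$\xi_\lambda'\Omega^{-1}\xi_\lambda=t^2C_\lambda(y)+\psi'\Omega^{-1}\psi-t^2\|(I-\Pi)B_*y\|_M^2-2t[\psi'x_*-\tau(B_*)].$$

Only the first term involves $\lambda$, which proves (a). If $B_*=0$ the last two terms vanish, which proves (b). □

In Efron's setting, with $\sigma=1$, we have $\Omega=I$ and $\omega_i=1$. The variables $w_i=z_i^2$ are then independent, with densities

$$(c/\pi)^{1/2}w^{-3/2}\exp\{-c[b_{\lambda i}^2w-2b_{\lambda i}+1/w]\}.$$

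This is his inverse Gaussian family $\mathscr F^{(2)}$ with $c_o=c$. Part (a) thus contains his Theorem 1, and part (b) adds GCV to it even for ordinary smoothing splines.

## 5. Information and curvature.

In this section the frame is pure and regular, and $\sigma=1$ is known. The eigenvalues have the splinelike form $b_i=\lambda k_i/(1+\lambda k_i)$ with $k_i>0$ and $\lambda>0$. We drop the subscript $\lambda$ and write $a_i=1-b_i$.

Formula (4.3) gives

$$E\{zz'\}=\operatorname{diag}\{\omega_i/(\Omega_{ii}b_i)\}.$$

For the efficiently weighted smoothers of Example 1, $\omega_i=\Omega_{ii}$. In that case $E\{zz'\}=\operatorname{diag}(1/b_i)$ for every loss $M$, just as in the normal model behind GML. The two families still share Efron's line of expectations.

The obliqueness does affect the curvature. Let $l=\log d_\lambda(y)$, with dots denoting derivatives in $\lambda$, and let $i_\lambda=\operatorname{var}\dot l$. The squared statistical curvature $\gamma_\lambda^2$ of Efron (1975) is the residual variance of $\ddot l$ after regression on $\dot l$, divided by $i_\lambda^2$. Define

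$$r_i=\omega_ia_i^2b_i,\qquad \bar a=\frac{\sum r_ia_i}{\sum r_i},\qquad \rho_{ij}=\frac{\Omega_{ij}}{(\Omega_{ii}\Omega_{jj})^{1/2}}.$$

**THEOREM 2.** *For a pure regular frame with splinelike eigenvalues and $\sigma=1$, family (4.2) has Fisher information $i_\lambda=(2c/\lambda^2)\sum r_i$ and squared curvature*

$$\gamma_\lambda^2=\frac1{(\sum r_i)^2}\Bigg\{\frac9{2c}\sum_ir_i(a_i-\bar a)^2+\sum_{i<j}\omega_i\omega_jb_ib_j(a_i-a_j)^4\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\Bigg\}. \tag{5.1}$$

**PROOF.** Put $X_i=z_i\xi_i$ and $q_{ij}=\Omega_{ij}b_ib_jz_iz_j$. Condition on $\xi$ and apply (4.3) with subsets of size at most two. This shows that the $X_i$ and the $q_{ij}$ with $i<j$ have mean zero and are all uncorrelated, and that

$$\operatorname{var}(a_ib_iX_i)=\frac{r_i}{2c},\qquad \operatorname{var}q_{ij}=\omega_i\omega_jb_ib_j\frac{\rho_{ij}^2}{1-\rho_{ij}^2}. \tag{5.2}$$

We have $\xi=\Omega Dz-\psi$, $\dot b_i=a_ib_i/\lambda$ and $\ddot b_i=-2a_ib_i^2/\lambda^2$. Differentiating (4.2) gives

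$$\dot l=-\frac{2c}\lambda\sum a_ib_iX_i,\qquad \ddot l=-\frac{2c}{\lambda^2}\Big\{\sum_{i,j}a_ia_jq_{ij}-2\sum a_ib_i^2X_i\Big\}.$$

The formula for $i_\lambda$ follows from (5.2). The definition of $\xi$ also gives $\sum_jq_{ij}=b_i(\omega_i+X_i)$. Combining this with $2a_ia_j=a_i^2+a_j^2-(a_i-a_j)^2$ yields

$$\ddot l=-\frac{2c}{\lambda^2}\Big\{\sum r_i+\sum(3a_i-2)a_ib_iX_i-\sum_{i<j}(a_i-a_j)^2q_{ij}\Big\}.$$

Regression on $\dot l$ replaces $3a_i-2$ by $3(a_i-\bar a)$ and leaves the last sum unchanged. Now (5.2) gives (5.1). □

When $\omega_i=1$, the first term of (5.1) is Efron's formula (6.4) for $C_p$. The second term is positive as soon as two columns of $V$ with different $k_i$ fail to be $M$-orthogonal, and it does not decrease as $c$ grows. Since $\gamma_\lambda^2$ is the variance of the statistic that defines Efron's local reversal region, obliqueness makes that statistic more variable while leaving the information unchanged for given $\omega_i$ and $b_i$.

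## 6. Convex families.

We turn to necessary conditions. Suppose GCV is a likelihood for a set $\mathscr B$ of residual matrices. Letting $t\downarrow0$ in (2.2) shows, by monotone convergence, that $H$ is a probability measure. Put $Y=y/\sqrt{2c}$ with $y\sim H$, and rename $2ct$ as $t$. The requirement becomes

$$E\exp\{-t^2\|BY\|_M^2/2\}=e^{-t\tau(B)},\qquad t>0,\quad B\in\mathscr B. \tag{6.1}$$

From here on $Z$ denotes a standard normal variable, and $\sim$ denotes equality in distribution. Since $E\exp\{-t^2/(2Z^2)\}=e^{-t}$, GCV is a likelihood if and only if some random vector $Y$ satisfies

$$\|BY\|_M\sim\tau(B)/|Z|\qquad\text{for every }B\in\mathscr B. \tag{6.2}$$

These variables have infinite means. The next lemma supplies a substitute for taking expectations.

**LEMMA 2.** *Let $Y$ be a random vector in a finite-dimensional space with norm $q_0$. Let $\mathscr Q$ be a set of seminorms containing $q_0$, and suppose $q(Y)\sim\kappa(q)/|Z|$ for all $q\in\mathscr Q$, with $\kappa(q_0)>0$. Then there is a finite measure $\mu$ on $\{u:q_0(u)=1\}$ such that*

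$$\int q\,d\mu=\kappa(q)\qquad\text{for all }q\in\mathscr Q.$$

*If $Y$ lies almost surely in a closed cone, the support of $\mu$ lies in that cone.*

**PROOF.** For $0<\alpha<1$ define

$$\mu_\alpha(F)=E\big[q_0(Y)^\alpha\,1\{Y/q_0(Y)\in F\}\big]\big/E|Z|^{-\alpha}.$$

Then $\int q^\alpha d\mu_\alpha=\kappa(q)^\alpha$, and the total mass is $\kappa(q_0)^\alpha$. The unit sphere is compact, so $\mu_\alpha$ has a weak limit $\mu$ along some sequence $\alpha\uparrow1$. Since $q^\alpha\to q$ uniformly on the sphere, $\int q\,d\mu=\kappa(q)$. A closed set that carries every $\mu_\alpha$ also carries $\mu$. □

We will also use Theorem 2.2 of Pillai and Meng (2016). It states that if $U\sim N(0,G)$, where $G$ is positive semidefinite with positive diagonal, and if $w_j\ge0$ with $\sum w_j=1$, then

$$\sum_{j,k}\frac{w_jw_kG_{jk}}{U_jU_k}\sim\frac1{Z^2}. \tag{6.3}$$

Convex families arise when a criterion is used to choose the weights in an average of smoothers, as in Hansen (2007).

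**THEOREM 3.** *Let $\mathscr B$ be convex, with $\tau>0$ on $\mathscr B$, and suppose some $B_1\in\mathscr B$ has $\ker B_1\subset\ker B$ for all $B\in\mathscr B$. Then GCV is a likelihood for $\mathscr B$ if and only if there are finitely many vectors $y_j$ and $v_j$, with $\|v_j\|_M=1$, and functions $b_j\ge0$ on $\mathscr B$, such that*

$$By_j=b_j(B)v_j\quad\text{and}\quad\tau(B)=\sum_jb_j(B)\qquad\text{for all }B\in\mathscr B. \tag{6.4}$$

**PROOF.** Assume (6.4). Let $U\sim N(0,G)$ with $G_{jk}=v_j'Mv_k$, and put $Y=\sum y_j/U_j$. Then (6.3), with $w_j=b_j(B)/\tau(B)$, gives (6.2).

Conversely, assume (6.2). We may project $Y$ onto $(\ker B_1)^\perp$, on which $\|B_1u\|_M$ is a norm. Lemma 2 gives

$$\tau(B)=\int\|Bu\|_M\,\mu(du),\qquad B\in\mathscr B. \tag{6.5}$$

Apply this to $B$, $B_1$ and their midpoint. Since $\tau$ is linear,

$$\int\big\{\|Bu\|_M+\|B_1u\|_M-\|Bu+B_1u\|_M\big\}\,\mu(du)=0.$$

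The integrand is continuous and nonnegative, so it vanishes on the support of $\mu$. For $u$ in that support, equality in the triangle inequality gives

$$Bu=\ell_u(B)B_1u,\qquad \ell_u(B)=u'B_1'MBu\ge0 .$$

Each $\ell_u$ is a linear functional on the span of $\mathscr B$, and (6.5) says that $\tau=\int\ell_u\,d\mu$ there. These functionals form a compact set in a finite-dimensional space. By Carathéodory's theorem, $\tau=\sum\alpha_j\ell_{u_j}$ for finitely many support points $u_j$ and constants $\alpha_j>0$. Take $y_j=\alpha_ju_j$, $v_j=B_1u_j$ and $b_j=\alpha_j\ell_{u_j}$. □

Condition (6.4) says that directions common to the whole family must account for the entire $C_p$ penalty. For example, averages of three smoothers with $B_1$ invertible can have a GCV likelihood only if $B_1^{-1}B_2$ and $B_1^{-1}B_3$ share an eigenvector. The carrier constructed in Theorem 3 may be concentrated on a subspace.

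## 7. Several smoothing parameters.

Return to the variance component smoothers (2.8), with $\Gamma=I$. By Example 2 they have a likelihood along every line. Now let $\theta$ range over a nonempty open set $\Theta\subset(0,\infty)^d$.

The obstruction can be seen in Efron's density, which is extremely small near each hyperplane $z_i=0$. If an eigenvector turns as $\theta$ changes, its hyperplane sweeps out a solid region, and the carrier is forced to vanish there.

**LEMMA 3.** *Let $v(s)$, $0\le s\le1$, be a Lipschitz curve of unit vectors. Suppose that for each $L>0$ the measure $H$ satisfies*

$$\sup_sH\{y:\|y\|\le L,\ |v(s)'y|\le\delta\}=o(\delta)\qquad\text{as }\delta\downarrow0.$$

*Then $H\{y:v(s)'y=0\text{ for some }s\}=0$.*

**PROOF.** Take a grid of values of $s$ whose spacing is a small multiple of $\delta$. The part of the set in the ball of radius $L$ is covered by the corresponding $O(1/\delta)$ slabs. Let $\delta\downarrow0$ and then $L\to\infty$. □

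A carrier has *full support* if it gives positive mass to every nonempty open set, as the carriers of Theorem 1 do. The next result assumes a likelihood at only one value of $\sigma$.

**THEOREM 4.** *Let $M=\Gamma=I$. Suppose that, at some $\sigma$, $C_p$ is a likelihood for $\{B_\theta:\theta\in\Theta\}$ with a carrier of full support. If the largest eigenvalue of $K(\theta^0)$ is simple for some $\theta^0\in\Theta$, then its eigenvector is an eigenvector of every $K_j$.*

**PROOF.** We may take $n\ge2$. After absorbing $t^2$ into $c$, the hypothesis is

$$\int e^{-c\|B_\theta y\|^2}H(dy)=e^{-2c\sigma^2\operatorname{tr}B_\theta},\qquad\theta\in\Theta. \tag{7.1}$$

Fix $\theta$ near $\theta^0$. Let $\kappa_1>\kappa_2\ge\dots\ge\kappa_n\ge0$ be the eigenvalues of $K(\theta)$, and let $v(\theta)$ be a smoothly chosen unit eigenvector for $\kappa_1$. For $s>-1/\kappa_1$, the matrix $B_{s\theta}=[I+sK(\theta)]^{-1}$ has eigenvalues $\beta_i(s)=1/(1+s\kappa_i)$ and eigenvectors that do not depend on $s$.

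Identity (7.1) holds at $s\theta$ for all $s$ in an open interval around 1. Pick $s_1>1$ in that interval. For real $s\in(-1/\kappa_1,s_1)$ we have $\beta_i(s)>\beta_i(s_1)$ if $\kappa_i>0$, while $\beta_i\equiv1$ if $\kappa_i=0$. Hence $\operatorname{Re}\{\beta_i^2\}\ge\beta_i(s_1)^2$ in a complex neighborhood of $s$. In that neighborhood the integrand of (7.1) is dominated by its value at $s_1$, so the integral is holomorphic. By analytic continuation, (7.1) holds at $s\theta$ for all $s\in(-1/\kappa_1,s_1)$.

Given $0<\delta<\sigma$, choose $s<0$ with $\beta_1(s)=\sigma^2/\delta^2$. The other $\beta_i(s)$ are at most $\kappa_1/(\kappa_1-\kappa_2)$, which is bounded by a constant $\bar\beta$ for $\theta$ near $\theta^0$. On the slab $\{\|y\|\le L,\ |v(\theta)'y|\le\delta\}$ we have

$$\|B_{s\theta}y\|^2\le\sigma^4/\delta^2+\bar\beta^2L^2.$$

Also $\operatorname{tr}B_{s\theta}\ge\sigma^2/\delta^2$. So (7.1) bounds the $H$-measure of the slab by

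$$\exp\{c\bar\beta^2L^2-c\sigma^4/\delta^2\}=o(\delta),$$

uniformly for $\theta$ near $\theta^0$.

Suppose $v(\theta)$ is not parallel to $v(\theta^0)$ for some $\theta$ in a small ball around $\theta^0$. Then $\{y:v(\theta^0)'y>0>v(\theta)'y\}$ is a nonempty open set. Each of its points is orthogonal to $v$ somewhere on the segment from $\theta^0$ to $\theta$. Lemma 3 gives this set measure zero, contradicting full support.

Thus $v(\theta^0)$ is an eigenvector of $K(\theta)$ for an open set of $\theta$. By linearity it is an eigenvector of each $K_j$. □

**COROLLARY.** *Consider generalized ridge regression with linearly independent predictors $x_1,\dots,x_d$, with $M=\Gamma=I$ and $\Theta=(0,\infty)^d$. Then $C_p$ is a likelihood with a carrier of full support if and only if the predictors are mutually orthogonal.*

**PROOF.** Orthogonal predictors give an orthogonal frame, so Theorem 1 applies. For the converse, let $\theta$ tend to the $j$th coordinate vector. Then $K(\theta)\to x_jx_j'$, whose largest eigenvalue is simple. By Theorem 4, $x_j$ is a limit of common eigenvectors and hence is one itself. So $x_k(x_k'x_j)$ is a multiple of $x_j$, which forces $x_k'x_j=0$ for $k\ne j$. □

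Theorem 4 controls only leading eigenvectors. A commuting family, however, has a GCV likelihood for every loss. Under a simple-spectrum condition, that property characterizes commuting families.

**THEOREM 5.** *Let $\Gamma=I$, and let $\mathscr E$ be the span of the ranges of $K_1,\dots,K_d$. Suppose that some real linear combination of the $K_j$ has distinct eigenvalues on $\mathscr E$. Then GCV is a likelihood for $\{B_\theta:\theta\in\Theta\}$ for every positive definite $M$ if and only if the $K_j$ commute.*

The carrier may depend on $M$, and nothing is assumed about its support. The proof is in Remark C.

## 8. Remarks, details and summary.

**A. *The frame of Example 3.*** Reparametrize so that $X'X=I$. Let $P_*$ be the orthogonal projection onto $\ker Q_0\cap\ker Q_1$, and let $\mathscr G$ be the orthogonal complement of that space. Both $Q_j$ leave $\mathscr G$ invariant. Choose a matrix $F$ whose columns are a basis of $\mathscr G$, with $F'(I+Q_0)F=I$ and $F'Q_1F=\operatorname{diag}(k_i)$. With $\mathbf a=\operatorname{diag}\{1/(1+\lambda k_i)\}$,

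$$(I+Q_0+\lambda Q_1)^{-1}=P_*+F\mathbf aF'.$$

This gives (2.4) with $B_*=I-XP_*X'$, $V=XF$, $W=V'$ and $D_\lambda=-\mathbf a$. Here $\Omega=F'F$ and $\omega_i=\Omega_{ii}>0$.

Take $R=V\Omega^{-1}$. Since $B_*V=V$, we get $N_\lambda=I-\Omega\mathbf a$. Conjugation by a diagonal matrix preserves principal minors, so it suffices to show that $I-\mathbf a^{1/2}\Omega\mathbf a^{1/2}$ is positive definite. The eigenvalues of $\mathbf a^{1/2}F'F\mathbf a^{1/2}$ are those of $(I+Q_0+\lambda Q_1)^{-1}$ on $\mathscr G$. They are less than 1 because $Q_0+\lambda Q_1$ is positive definite on $\mathscr G$. This proves (2.6).

**B. *Antecedents of Lemma 1.*** For $m=1$, the fact that the weights add to one is a case of Boole's (1857) identity. Aomoto and Forrester (2000) proved a multivariate version by residues. Sums like (3.2) are the subject of the classical Euler–Jacobi formula, and the determinant (3.4) is a Bezoutian, a standard tool in that theory. Solvability of (3.5) in an orthant under positive principal minors is familiar from linear complementarity problems; see Kojima, Megiddo, Noma and Yoshise (1991).

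In a pure frame, the carrier of Theorem 1 gives $z$ the law of $(\omega_i/U_i)$ with $U\sim N(0,\Omega/2c)$. That (4.2) has mass one for every $t$ is then (6.3), for nonsingular $G$ and positive weights, written as a Laplace transform. Lemma 1 gives more. It permits the offset $B_*$, and it supplies the normal pivot and the moments (4.3) needed for Theorem 2.

**C. *Proof of Theorem 5.*** If the $K_j$ commute, a common orthonormal eigenbasis gives a pure frame with $\omega_i=v_i'Mv_i>0$, and Theorem 1(b) applies.

For the converse, consider a linear space $\mathscr S$ of symmetric matrices containing $I$, and let $\mathscr S_+$ be its cone of positive definite members. Call $\mathscr S$ *admissible* if for every positive definite $M$ some random vector $Y$ satisfies

$$E\exp\{-\|\Sigma^{-1}Y\|_M^2/2\}=\exp\{-\operatorname{tr}(M\Sigma^{-1})\},\qquad\Sigma\in\mathscr S_+. \tag{8.1}$$

Both sides are real analytic on the connected set $\mathscr S_+$. For the left side, this holds because $\Sigma^{-1}M\Sigma^{-1}$ keeps a positive definite real part under small complex perturbations, so the integrand stays bounded. It is therefore enough to check (8.1) on a nonempty open subset of $\mathscr S_+$.

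The matrices $[I+K(\theta)]/t$, with $\theta\in\Theta$ and $t>0$, form an open subset of the span of $I,K_1,\dots,K_d$. By (6.1) this span is admissible. We now establish three properties of any admissible space.

*Step 1. If $\Pi$ is the orthogonal projection onto the lowest eigenspace of some $\Sigma\in\mathscr S$, then*

$$\|\Pi Y\|_M\sim\operatorname{tr}(M\Pi)/|Z|. \tag{8.2}$$

Let $\ell$ be the lowest eigenvalue, and apply (8.1) to $(\Sigma-\ell I+\varepsilon I)/(t\varepsilon)$. Its inverse tends to $t\Pi$ as $\varepsilon\downarrow0$. Bounded convergence gives the Laplace transform of (8.2). The case $\Sigma=I$ gives $\|Y\|_M\sim\operatorname{tr}M/|Z|$.

*Step 2. If the lowest eigenvalue of $\Sigma_0\in\mathscr S$ is simple, its eigenvector is an eigenvector of every member of $\mathscr S$.*

Take any sufficiently small $\Sigma_1\in\mathscr S$, and let $v(s)$, $0\le s\le1$, be a smooth lowest unit eigenvector of $\Sigma_0+s\Sigma_1$. Fix $M$. By (8.2),

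$$|v(s)'Y|\sim\|v(s)\|_M/|Z|,$$

so $\operatorname{Prob}\{|v(s)'Y|\le\delta\}=o(\delta)$ uniformly in $s$. Lemma 3 shows that, almost surely, $v(s)'Y$ never vanishes and hence has constant sign. Multiplying $Y$ by this sign does not affect (8.1). We may thus assume that $Y$ lies in the closed cone $\{u:v(s)'u\ge0\text{ for all }s\}$.

Apply Lemma 2 with the norm $\|u\|_M$ and the seminorms $|v(s)'u|$. It gives

$$\|v(s)\|_M=v(s)'\int u\,\mu(du),\qquad0\le s\le1. \tag{8.3}$$

Suppose $v(s)$ is not constant. Then it takes infinitely many pairwise nonparallel values, so finitely many of them, $v_1,\dots,v_r$, satisfy a relation $\sum\alpha_jv_j=0$ with $\alpha_1\ne0$. The relation does not involve $M$. By (8.3), $\sum\alpha_j\|v_j\|_M=0$ for every positive definite $M$. Letting $M\to xx'$ gives

$$\sum\alpha_j|x'v_j|=0\qquad\text{for all }x.$$

This is impossible, because the left side is not differentiable at a point orthogonal to $v_1$ and to no other $v_j$. So $v(s)$ is constant, and it is an eigenvector of $\Sigma_1$. Every member of $\mathscr S$ is a multiple of such a $\Sigma_1$.

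*Step 3. Let $\Pi\neq I$ be as in Step 1, and suppose it commutes with every member of $\mathscr S$. Then the restriction of $\mathscr S$ to $\ker\Pi$ is admissible.*

Let $M_1$ be positive definite on $\ker\Pi$ and zero on the range of $\Pi$. Put $M=\delta\Pi+M_1$, and let $Y_\delta$ satisfy (8.1). By Step 1, $\sqrt\delta\,\Pi Y_\delta\to0$ in probability as $\delta\downarrow0$. The vectors $(I-\Pi)Y_\delta$ are tight, since their $M_1$-norms are at most $\|Y_\delta\|_M\sim\operatorname{tr}M/|Z|$. For $\Sigma\in\mathscr S_+$,

$$\|\Sigma^{-1}Y_\delta\|_M^2=\|\Sigma^{-1}\sqrt\delta\,\Pi Y_\delta\|^2+\|\Sigma^{-1}(I-\Pi)Y_\delta\|_{M_1}^2 .$$

Hence any weak limit point of $(I-\Pi)Y_\delta$ satisfies (8.1), with loss $M_1$, for the restrictions of all $\Sigma\in\mathscr S_+$. These restrictions form an open subset of the restricted space, which is therefore admissible.

To finish the proof, we may assume that the $K_j$ are not all zero. If they have a nonzero common null space, it is the lowest eigenspace of $\sum K_j$, and Step 3 lets us restrict to $\mathscr E$. On $\mathscr E$ some member of the space has distinct eigenvalues. Its lowest eigenvector is a common eigenvector by Step 2, and Step 3 lets us restrict to the orthogonal complement. The remaining eigenvalues are still distinct, so the argument repeats. It ends with a common orthonormal eigenbasis, and the $K_j$ commute. □

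**D. *Scope.*** Theorems 3–5 concern likelihoods in the sense of (2.2), where the criterion itself is the exponent. They do not exclude other models whose MLE happens to agree with the $C_p$ choice. We have not classified all families at known variance, and we do not know whether the eigenvalue condition in Theorem 5 can be dropped. Like Efron's family, (4.2) is a device for studying a criterion and is not offered as a realistic model for data.

**Summary.**

1. $C_p$ is an exact maximum likelihood criterion in every regular frame. With $M=\Gamma=I$, this includes all the penalized fits (2.9).
2. In a pure regular frame, the same family with unknown variance has GCV as its MLE.
3. For pure regular splinelike frames, obliqueness adds an explicit nonnegative term to the squared curvature.
4. A convex family satisfying the hypotheses of Theorem 3 has a GCV likelihood exactly when common directions account for the whole penalty.
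5. With $M=\Gamma=I$, full-rank generalized ridge regression has a full-support $C_p$ likelihood along every line of $\theta$ values. It has one jointly in all of $\theta$ only when the predictors are orthogonal.
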